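# The price of compatibility in Bayesian selection of Gaussian DAGs

Claude

*Autonomous unpublished manuscript*

**Abstract:** Parameter priors for Gaussian Directed Acyclic Graphs (DAGs) are compatible when Markov equivalent graphs receive the same marginal likelihood. The compatible DAG-Wishart prior rejects a superfluous edge slowly. We determine how much faster any compatible prior can be. A complete DAG on $p\to\infty$ nodes is compared with a true DAG that lacks one random edge, into a node with $s$ other parents, where $s/p$ stays away from 0 and 1. The true parameters are drawn from a compatible DAG-Wishart prior with diagonal scale and degrees of freedom between $p$ and a constant multiple of $p$. For $1\ll t\ll n/p$ we find, with its exact leading constant, the smallest Kullback–Leibler divergence from the Wishart at which a prior can shrink the Bayes factor by $e^{-t}$. Requiring compatibility has the same effect on this minimum as dividing the sample size $n$ by a factor asymptotic to $p\,4^p/(8\pi)$ when $s=\lfloor p/2\rfloor$. The proof rests on a Poisson limit theorem for the exponentially many partial correlations of a Wishart matrix. This theorem also shows that, under a uniform prior on DAGs and for $n\gg p^3$, posterior ratio consistency at a complete DAG with Wishart parameters holds if and only if $n\gg p^64^p$.

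**MSC2020 subject classifications:** Primary 62F15; secondary 62H22, 60B20.
**Keywords and phrases:** DAG-Wishart prior, Markov equivalence class, non-local prior, strong faithfulness.

## 1. Introduction

Bayesian structural learning compares DAGs through their marginal likelihoods, which depend on the parameter prior given to each graph. Markov equivalent Gaussian DAGs describe the same distributions, so it is natural to ask that they be scored equally. Geiger and Heckerman (2002) gave a general construction with this property. Peluso and Consonni (2020), who call such priors *compatible*, showed that the DAG-Wishart priors of Ben-David et al. (2015) are not compatible in general. They identified shape hyperparameters which are, and studied posterior ratio consistency when parent sets have bounded size.

A second concern is the speed at which a superfluous edge is rejected. Under a DAG-Wishart prior the Bayes factor in favor of such an edge decays only as $n^{-1/2}$. Non-local priors (Johnson and Rossell, 2010) improve this rate by removing mass near the smaller model. Altomare, Consonni and La Rocca (2013) developed them for Gaussian DAGs, and Cao, Khare and Ghosh (2019) proved their consistency in high dimensions. Both papers take the ordering of the nodes as known. We ask how much of this improvement survives when the priors must be compatible.

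The closest earlier work concerns small partial correlations. Uhler et al. (2013) studied the volume of parameters that violate strong faithfulness. They obtained lower bounds for trees, cycles and certain bipartite graphs, and a general upper bound with unspecified constants. Mokhtarian et al. (2021) showed that the number of exact independence tests needed to learn a DAG can be exponential in its in-degree. Zhou and Chang (2023) proved selection consistency for a score equivalent empirical prior, under beta-min conditions that range over orderings. These results do not limit what a better compatible prior could achieve.

We obtain three results for a complete DAG of growing size. The reference is the compatible DAG-Wishart prior with diagonal scale and degrees of freedom of order $p$. The first is a lower bound, over all proper priors, on the distortion needed to speed up the rejection of an edge into a node whose parents are a non-trivial fraction of the nodes. A matching construction makes it asymptotically exact, both with and without compatibility, and the two cases differ by an exponential factor in sample size. The second is the limit law of the smallest partial correlation of a Wishart matrix, that is, the exact asymptotic probability of strong faithfulness in this model. The third locates the sample size at which posterior ratio consistency sets in. It shows that the bound on parent sets in Peluso and Consonni (2020, Proposition 3.5) cannot be relaxed as far as $\log_4 n$.

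Section 2 fixes notation. Section 3.1 explains the obstacle on three nodes, Section 3.2 states the main bound, and Section 3.3 treats partial correlations and posterior ratios. Section 4 gives numerical values, and Section 5 discusses scope. Proofs are collected in the Appendix.

## 2. DAG-Wishart priors and superfluous edges

Let $V=\{1,\dots,p\}$. The rows of the $n\times p$ matrix $Y$ are independent $N_p(0,\Omega^{-1})$ vectors, with joint law $P_\Omega$ and density $f_\Omega$. For a matrix $K$, let $K_A$ be the principal submatrix on $A$, and let $K_{A|B}=K_A-K_{AB}K_B^{-1}K_{BA}$. The Wishart law $W_p(a,U)$ has density proportional to $|\Omega|^{(a-p-1)/2}e^{-\mathrm{tr}(U\Omega)/2}$.

The *reference prior* is the compatible DAG-Wishart prior with $U=I$ and real $a\ge p$. Any diagonal $U$ reduces to this case by rescaling the variables. The regressions of the nodes on their parents are a priori independent. A node with $v$ parents has residual precision $\omega\sim\chi^2_{a-p+v+1}$ and, given $\omega$, independent $N(0,1/\omega)$ coefficients. Every complete DAG then induces the law $\Pi=W_p(a,I)$ on $\Omega$. We write $M$ and $m$ for the resulting marginal law and density of $Y$.

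A *statement* $e=(\{i,j\},S)$ consists of a pair of nodes and a set $S\subseteq V\setminus\{i,j\}$. Put
$$T=V\setminus(S\cup\{i,j\}),\qquad \nu_e=a-p+|S|+2,\qquad W=\Omega_{\{i,j\}|T}.$$
The partial correlation of $i$ and $j$ given $S$ is $\rho_e=-W_{ij}/\sqrt{W_{ii}W_{jj}}$. Under $\Pi$ we have $W\sim W_2(\nu_e,I)$. Hence $W_{ii}$, $W_{jj}$ and $\rho_e$ are independent, the first two are $\chi^2_{\nu_e}$, and $\rho_e$ has density proportional to $(1-\rho^2)^{(\nu_e-3)/2}$. In particular,
$$\Pi(|\rho_e|\le\eta)\sim\eta\sqrt{2\nu_e/\pi}\qquad\text{if }\nu_e\to\infty,\ \ \eta\sqrt{\nu_e}\to0. \tag{1}$$

Suppose that $j$ has parents $S\cup\{i\}$ in a complete DAG, and delete $i\to j$. By the criterion of Verma and Pearl (1991), the equivalence class of the resulting graph depends only on $e$. It contains a DAG $\mathcal D_e$ in which $S$ comes first, then $i$ and $j$, then $T$. Let $\Pi_e$, $M_e$ and $m_e$ be the reference prior, marginal law and marginal density of $\mathcal D_e$. By compatibility, the whole class shares $m_e$.

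Let $\mathcal E_s$ be the set of statements with $|S|=s$, and write $\nu=a-p+s+2$. All limits are taken as $p\to\infty$, with the other quantities depending on $p$. For a fixed constant $\kappa$ we assume
$$p\le a\le\kappa p,\qquad p/\kappa\le s\le p-p/\kappa. \tag{2}$$

**Lemma 2.1.** *Let $\tilde U=I+Y^\top Y$, and let $\hat\rho_e$ be the correlation of the $2\times2$ matrix $\tilde U_{\{i,j\}|S}$. For every statement $e$,*
$$\frac{m}{m_e}=\frac{\Gamma(\frac{\nu_e-1}2)\Gamma(\frac{n+\nu_e}2)}{\Gamma(\frac{\nu_e}2)\Gamma(\frac{n+\nu_e-1}2)}\;\frac{(1-\hat\rho_e^2)^{-(n+\nu_e)/2}}{(\tilde U_{i|S}\,\tilde U_{j|S})^{1/2}}. \tag{3}$$
*If $e\in\mathcal E_s$, (2) holds and $n/p\to\infty$, then under $M_e$ the variable $n\hat\rho_e^2$ converges in law to $\chi^2_1$, and*
$$m/m_e=\sqrt{\nu/n}\,\exp\{n\hat\rho_e^2/2+o_P(1)\}.$$

## 3. Compatible priors and the evidence against an edge

### 3.1. An example with three nodes

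Take the DAG with edges $1\to2$, $1\to3$ and $2\to3$. Deleting one edge imposes $\rho_{12}=0$, $\rho_{13|2}=0$ or $\rho_{23|1}=0$. Multiplying the Wishart density by $\rho_{12}^2\rho_{13|2}^2\rho_{23|1}^2$ removes mass near these three surfaces and gives a non-local prior. Another ordering selects other surfaces, so this recipe is not compatible. A prior shared by all complete DAGs has to avoid all six surfaces, which are drawn in Uhler et al. (2013, Section 2).

With $p$ nodes, one ordering involves $\binom p2$ surfaces, whereas the equivalence class involves $\binom p2 2^{p-2}$. A density can vanish on all of them. However, the data resolve partial correlations only to within $n^{-1/2}$. If neighborhoods of that width cover almost all of the parameter space, then removing mass near the surfaces amounts to removing it everywhere. The next section makes this precise.

### 3.2. The cost of faster rejection

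A *system of priors* gives each DAG $\mathcal D$ a proper prior $\Pi^*_{\mathcal D}$ on its precision matrices, with marginal density $m^*_{\mathcal D}$ and Bayes factors $BF^*$. The priors may depend on $n$. We assume neither densities, conjugacy nor parameter independence. The system is *compatible* if $m^*_{\mathcal D}$ is constant on Markov equivalence classes.

Draw a complete DAG $\mathcal D$ uniformly. Form $\mathcal D_0$ by deleting a uniformly chosen edge into the node that has $s+1$ parents. Then draw the parameters from the reference prior of $\mathcal D_0$, and draw $Y$. Call the joint law $\mathbb P$. The system *achieves gain* $t$ if
$$\mathbb P\big(BF^*_{\mathcal D,\mathcal D_0}\le e^{-t}BF_{\mathcal D,\mathcal D_0}\big)\to1,$$
where $BF$ is the reference Bayes factor (3).

Any gain can be obtained trivially, as in the Jeffreys–Lindley paradox, by moving almost all the mass of $\Pi$ to implausible parameters. This penalizes the complete DAG just as much when it is true. We therefore define the *cost* of a system as
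$$\max_{\mathcal D\text{ complete}}\mathrm{KL}(\Pi\,\|\,\Pi^*_{\mathcal D}).$$
For a fixed prior, this divergence is the supremum over sample sizes of $E_M\log(m/m^*_{\mathcal D})$, the expected log marginal likelihood lost when every edge is real. Let
$$\Psi(\mu)=\int_0^1 2x(1-e^{-\mu x})\,dx=1-\frac{2\{1-(1+\mu)e^{-\mu}\}}{\mu^2}.$$
This function is increasing and concave, with $\Psi(\mu)\sim2\mu/3$ at zero and $\Psi(\mu)\to1$ at infinity.

**Theorem 3.1.** *Assume (2), $t\to\infty$ and $pt/n\to0$. Put*
$$\mu(N)=2N\sqrt{\frac{\nu t}{\pi n}},\qquad N_c=\binom p2\binom{p-2}{s},\qquad N_u=s+1.$$

*i) Every compatible system that achieves gain $t$ has cost at least $(1-o(1))\,t\,\Psi(\mu(N_c))$. Some compatible system achieves gain $t$ at cost $(1+o(1))\,t\,\Psi(\mu(N_c))$.*

*ii) If compatibility is not required, both assertions hold with $N_u$ in place of $N_c$.*

The optimal cost depends on $N$ and $n$ only through $n/N^2$. Compatibility thus has the effect of dividing the sample size by
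$$\Big(\frac{N_c}{N_u}\Big)^2=\Big\{\frac{p-s-1}{2}\binom{p}{s+1}\Big\}^2,$$
which is asymptotic to $p\,4^p/(8\pi)$ for $s=\lfloor p/2\rfloor$.

**Corollary 3.2.** *Assume (2) and $n/p\to\infty$. A diverging gain can be achieved at bounded cost if and only if $n/p^3\to\infty$. A compatible system can do so if and only if $n/(pN_c^2)\to\infty$. For $s=\lfloor p/2\rfloor$, the latter condition is $n/(p^44^p)\to\infty$.*

Below this threshold the conclusion does not depend on how cost is measured.

**Proposition 3.3.** *Assume (2) and $n=o(pN_c^2)$. Then*
$$\Big\|M-\frac1{N_c}\sum_{e\in\mathcal E_s}M_e\Big\|_{TV}\to0.$$
*If a compatible system achieves gain $t\to\infty$, its marginal density $m^*$ for complete DAGs therefore satisfies $M(m^*\le e^{-t+\sqrt t}\,m)\to1$.*

In this range a compatible prior loses as much evidence when all edges are real as it gains when one is superfluous. To first order, it does no better than a change in the prior odds of the graphs.

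### 3.3. Small partial correlations and posterior ratio consistency

The function $\Psi$ comes from the following limit theorem.

**Theorem 3.4.** *Let $\Omega\sim W_p(a,I)$, and let $\mathcal F$ be a nonempty union of sets $\mathcal E_s$, with $a$ and each $s$ satisfying (2). For $\eta>0$, let $Q(\eta)$ be the number of $e\in\mathcal F$ with $|\rho_e|\le\eta$, and let $\Lambda=E\,Q(\eta)$.*

*i) If $\Lambda\to0$, then $\Pi(Q(\eta)\ge1)\sim\Lambda$.*

*ii) If $\Lambda\to\lambda\in(0,\infty)$, then $Q(\eta)$ converges in law to a Poisson variable with mean $\lambda$.*

Here exponentially many quantities built from polynomially many random variables behave as if they were independent. The same happens in number partitioning (Borgs, Chayes and Pittel, 2001). Our proof combines a second moment bound with the characterization of the Poisson law used by Chen (1975). The idea of deriving a Poisson limit from invariance under a small perturbation appears in Biskup and Louidor (2016) and in Yakir and Zeitouni (2021).

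**Corollary 3.5.** *Let $\Omega\sim W_p(a,I)$ with $p\le a\le\kappa p$, and put*
$$c_p=p^2\,2^{p-3}\sqrt{(2a-p)/\pi}.$$
*Then $c_p\min_e|\rho_e|$, with the minimum over all statements, converges in law to a standard exponential variable.*

**Corollary 3.6.** *Let $\mathcal D_0$ be complete and $Y\sim M$, with $p\le a\le\kappa p$ and $n/p^3\to\infty$. Use the reference parameter priors and the uniform prior on DAGs. If $c_p\sqrt{(\log n)/n}\to y\in[0,\infty]$, then for every fixed $\delta>0$,*
$$M\Big(\max_{\mathcal D\notin[\mathcal D_0]}\frac{\pi(\mathcal D\,|\,Y)}{\pi(\mathcal D_0\,|\,Y)}\le\delta\Big)\to e^{-y},$$
*where $[\mathcal D_0]$ is the equivalence class of $\mathcal D_0$. In particular, the ratio tends to zero in probability if and only if $n/(p^64^p)\to\infty$.*

With in-degree $p-1=\lfloor\log_4n\rfloor$ the posterior ratio therefore diverges, although the true distribution is almost surely faithful. A graph prior that penalizes edges, such as the one in Peluso and Consonni (2020), only increases the ratio.

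## 4. Numerical illustration

Take $a=p+2$, $s=p/2-1$ and $t=10$. The leading term of the cost equals half the gain when $\Psi(\mu)=1/2$, that is, when $\mu\approx1.09$. Table 1 gives the corresponding sample sizes $n=4N^2\nu t/(\pi\mu^2)$. These are values of the asymptotic formula, for which we claim no error bound at finite $p$.

Table 1. *Sample size at which the leading term of the optimal cost is half the gain.*

| $p$ | Unrestricted priors | Compatible priors |
|---|---|---|
| 10 | $2.1\times10^3$ | $8.5\times10^{8}$ |
| 20 | $1.4\times10^4$ | $1.2\times10^{16}$ |
| 30 | $4.3\times10^4$ | $5.9\times10^{22}$ |

## 5. Discussion

On a large complete graph, slow rejection of superfluous edges is not a defect of the DAG-Wishart family. Up to an exponentially large sample size, any compatible prior that rejects them faster must penalize the complete graph equally when it is true. A prior that depends on the ordering escapes this constraint once $n\gg p^3$.

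The results are averages over the reference prior, and they concern a complete graph and a diagonal scale matrix. The priors attaining the bound depend on $n$ and are not proposed for computation. Two questions remain open: whether an informative non-diagonal scale changes the threshold, and what replaces $N_c$ for a general equivalence class.

## Appendix

Constants $c$ and $C$ may change from line to line and do not depend on $p$. We use the following fact (Muirhead, 1982, Theorem 3.2.10), whose proof by change of variables is valid for real $a>p-1$.

**(W)** If $\Omega\sim W_p(a,I)$ and $J\subset V$, then $\Omega_J$, $Z=\Omega_J^{-1/2}\Omega_{JJ^c}$ and $\Omega_{J^c|J}$ are independent. The entries of $Z$ are independent standard normals, and $\Omega_{J^c|J}\sim W_{p-|J|}(a-|J|,I)$.

In particular, $\Omega=X^\top X$ for
$$X=\begin{pmatrix}\Omega_J^{1/2}&Z\\0&\Omega_{J^c|J}^{1/2}\end{pmatrix}. \tag{4}$$

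*Proof of Lemma 2.1.* A node $j$ with parent set $A$ contributes
$$\pi^{-n/2}\,\frac{\Gamma((n+k)/2)}{\Gamma(k/2)}\,|\tilde U_A|^{-1/2}\,\tilde U_{j|A}^{-(n+k)/2},\qquad k=a-p+|A|+1,$$
to the marginal likelihood. The ratio of these factors for $A=S\cup\{i\}$ and $A=S$ is (3).

Next, $\tilde U_{\{i,j\}|S}=I_2+H^\top H$, where $H=(I_n+Y_SY_S^\top)^{-1/2}(Y_i,Y_j)$ and subscripts on $Y$ select columns. Under $M_e$, the columns of $H$ are independent standard normal vectors divided by independent $\chi_{\nu-1}$ variables. Thus $\tilde U_{i|S}$ and $\tilde U_{j|S}$ equal $(1+o_P(1))\,n/\nu$, and $\sqrt n\,\hat\rho_e$ is asymptotically standard normal. The ratio of Gamma functions is asymptotic to $\sqrt{n/\nu}$. □

*Proof of Theorem 3.4.* Let $N=|\mathcal F|$, so that $N\ge e^{cp}$. Since $\Lambda$ is bounded, $\eta$ is exponentially small, and (1) gives $\eta\sqrt p\asymp\Lambda/N$. All estimates below are uniform over statements in $\mathcal F$.

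*Step 1: regular matrices.* Let $G$ be the event that $\|\Omega\|\le C_0p$ and that $\|\Omega_A^{-1}\|\le C_0/p$ whenever $|A|\le p-p/\kappa$. We claim that $\Pi(G)\to1$ for large $C_0$.

For a unit vector $v$ we have $v^\top\Omega v\sim\chi^2_a$, so a $1/4$-net of the sphere gives $\|\Omega\|\le Cp$ with probability tending to one. The unit vectors with at most $p-p/\kappa$ nonzero entries have an $\epsilon$-net of size at most $2^p(3/\epsilon)^{p-p/\kappa}$. If one of them has $v^\top\Omega v\le\epsilon^2p$ and $\|\Omega\|\le Cp$, then some net point has $v^\top\Omega v\le C\epsilon^2p$. For a given point this has probability at most $(C\epsilon)^p$. The union bound is $C^p\epsilon^{p/\kappa}$, which tends to zero for small $\epsilon$. This proves the claim.

For $e=(\{i,j\},S)$ and $k\in\{i,j\}$, put $\beta_k=\Omega_T^{-1}\Omega_{Tk}$. Let $G_e$ be the event that the eigenvalues of $\Omega_T$ lie in $[p/C_0,C_0p]$ and that, for $k=i,j$,
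$$\|\beta_k\|_2\le C_0,\qquad\|\beta_k\|_\infty\le p^{-1/3},\qquad|W_{kk}/\nu_e-1|\le p^{-1/3}.$$
The eigenvalue and Euclidean bounds hold on $G$. Also, $\beta_k\sim N(0,\Omega_T^{-1})$ given $\Omega_T$. Hence $\Pi(G_e)\to1$. By (W) and Section 2, $G_e$ is independent of $\rho_e$. Define
$$H_e=G_e\cap\{|\rho_e|\le\eta\},\qquad Q'=\sum_{e\in\mathcal F}1_{H_e}.$$
Then $Q'\le Q$ and
$$E(Q-Q')=o(\Lambda). \tag{5}$$

*Step 2: derivatives.* Write $\Omega=X^\top X$, with columns $x_v$. For $k\in\{i,j\}$, the residual of $x_k$ after projection on $\{x_v:v\in T\}$ is $r_k=Xb_k$. Here $b_k$ equals 1 at $k$, equals $-\beta_k$ on $T$, and vanishes elsewhere. We have $W_{kl}=\langle r_k,r_l\rangle$.

Move one column $x_v$ with velocity $w$. The residuals are orthogonal to the columns in $T$, so the variation of $b_k$ does not contribute, and
$$\dot W_{kl}=(b_k)_v\langle w,r_l\rangle+(b_l)_v\langle w,r_k\rangle. \tag{6}$$

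Suppose that $G_e$ holds and $|\rho_e|\le p^{-1/3}$, and change $X$ by a matrix of norm $O(\log p)$. The columns in $T\cup\{i,j\}$ form a matrix of norm $O(\sqrt p)$. So $\Omega_{T\cup\{i,j\}}/p$ changes by $O(p^{-1/2}\log p)$ in norm, and the same is true of $p\,\Omega_T^{-1}$, $\beta_k$ and $W/p$. At the new matrix we therefore still have
$$\|\beta_k\|_\infty=O(p^{-1/3}),\qquad W=\nu_e\{I+O(p^{-1/3})\}. \tag{7}$$
Wherever (7) holds, (6) gives
$$\dot\rho_e=\begin{cases}-\langle w,r_j\rangle/\nu_e+O(p^{-5/6}\|w\|),&v=i,\\[2pt] O(p^{-5/6}\|w\|),&v\notin\{i,j\}.\end{cases} \tag{8}$$

*Step 3: disjoint pairs.* Let $e_1,e_2$ have disjoint pairs $\{i_1,j_1\}$ and $\{i_2,j_2\}$. We show that
$$\Pi(H_{e_1}\cap H_{e_2})\le(1+o(1))\,\Pi(|\rho_{e_1}|\le\eta)\,\Pi(|\rho_{e_2}|\le\eta). \tag{9}$$

Use (4) with $J=V\setminus\{i_1,i_2\}$. Let $\tilde r_l$ be the residual of $x_{j_l}$ on the columns in $T_l\cap J$, and let $u_l=\tilde r_l/\|\tilde r_l\|$. These vectors depend only on $\Omega_J$. Write $x_{i_l}=x^0_{i_l}+g_lu_l$ with $x^0_{i_l}\perp u_l$. By (W), $g=(g_1,g_2)$ is standard normal and independent of $(\Omega_J,x^0_{i_1},x^0_{i_2})$. Condition on the latter, and set
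$$\psi(g)=-\big(\sqrt{\nu_{e_1}}\,\rho_{e_1},\ \sqrt{\nu_{e_2}}\,\rho_{e_2}\big).$$

Tile the plane by squares of side $2\log p$, one of them centered at the origin. Consider a square containing a point at which $H_{e_1}\cap H_{e_2}$ holds. Then (7) holds for both statements throughout the square. The set $T_l\setminus J$ has at most one element $v$, so
$$\|\tilde r_l-r_{j_l}\|\le|(b_{j_l})_v|\,\|x_v\|=O(p^{1/6}),$$
and the difference is zero if there is no such $v$. It follows that $\langle u_l,r_{j_l}\rangle=\sqrt{\nu_{e_l}}+O(p^{1/6})$.

By (8), the Jacobian matrix of $\psi$ is $I+O(p^{-1/3})$ on the square. As the square is convex, $\psi$ is injective there. The part of the square on which $H_{e_1}\cap H_{e_2}$ holds thus has area at most $(1+o(1))\,4\eta^2\sqrt{\nu_{e_1}\nu_{e_2}}$. The suprema of the density of $g$ over the squares sum to $(1+o(1))/(2\pi)$. With (1), this proves (9).

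*Step 4: overlapping pairs.* Let $e\ne e'$ have pairs $\{i,j\}$ and $\{i,j'\}$, where $j=j'$ is allowed. Use (4) with $J=V\setminus\{i\}$. Let $u$ and $u'$ be the normalized residuals of $x_j$ on $T$ and of $x_{j'}$ on $T'$, and put $\sigma^2=1-\langle u,u'\rangle^2$.

Given $\Omega_J$, the variables $\langle x_i,u\rangle$ and $\langle x_i,u'\rangle$ are jointly normal with unit variances and correlation $\langle u,u'\rangle$. The first equals $-\rho_e\sqrt{W_{ii}}$, and similarly for the second. On $H_e\cap H_{e'}$ both are therefore at most $\zeta=C\eta\sqrt p$ in absolute value. Hence
$$\Pi(H_e\cap H_{e'})\le\zeta\,E\Big[\min(1,\zeta/\sigma);\ \max_{v\in T\cup T'}\|x_v\|^2\le C_0p\Big]. \tag{10}$$

Put $R=T'\setminus(T\cup\{j\})$ and $R'=T\setminus(T'\cup\{j'\})$. For $v\in R$ we have $x_v\perp u'$, so $\sigma\ge|\langle x_v,u\rangle|/\|x_v\|$. The variables $\langle x_v,u\rangle$, $v\in R$, are independent standard normals, by (W) applied to $T\cup\{j\}$. The same holds for $R'$ with $u$ and $u'$ exchanged. There are three cases.

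- If $R$ or $R'$ has at least two elements, (10) is at most $C\zeta^2\sqrt p$. Indeed, the reciprocal of the larger of two independent absolute normals is integrable.
- If one of them has one element, we use $\min(1,x)\le\sqrt x$ and obtain the bound $C\zeta^{3/2}p^{1/4}$.
- If both are empty, then $j\ne j'$. The vectors $u,u'$ lie in the plane spanned by the residuals of $x_j$ and $x_{j'}$ on $T\cap T'$. If $\varrho$ is the cosine of the angle between these residuals, then $\sigma$ equals $1$ or $\sqrt{1-\varrho^2}$. The density of $\varrho$ has the form given in Section 2, with at least $\nu_e$ degrees of freedom. Thus $E\sigma^{-1/2}\le C$, and (10) is at most $C\zeta^{3/2}$.

For a given $e$, at most $4N/p$ statements overlap it, and $O(p^3)$ of them fall outside the first case. Since $N\zeta\asymp\Lambda$,
$$\sum_{e\ne e'\text{ overlapping}}\Pi(H_e\cap H_{e'})\le C\Lambda\big\{\Lambda p^{-1/2}+p^{13/4}(\Lambda/N)^{1/2}\big\}=o(\Lambda). \tag{11}$$

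Together, (9) and (11) give $E\,Q'(Q'-1)\le\Lambda^2+o(\Lambda)$. Part i) follows from (5) and the Bonferroni inequality. If $\Lambda\to\lambda$, we obtain $\mathrm{Var}\,Q'\le\lambda+o(1)$. With (5), this yields
$$E|Q-\lambda|\le\sqrt\lambda+o(1),\qquad E[Q;A]\to0\ \text{ whenever }\Pi(A)\to0. \tag{12}$$

*Step 5: the Poisson recursion.* Fix an integer $K\ge1$. For $|k|\le K$, let $I_k=[(2k-1)\eta,(2k+1)\eta]$, and let $Q_k$ count the statements with $\rho_e\in I_k$. Thus $Q_0=Q$.

For $e$ with pair $i<j$, consider the shear $x_i\mapsto x_i-\theta x_j$, where $|\theta|\le2K\eta$. As a map of $\Omega$, it preserves Lebesgue measure and the determinant. On $G$ it changes the trace by $o(1)$. It therefore multiplies the $\Pi$-measure of any subset of $G$ by $1+o(1)$. Starting from $G$, the bounds defining $G$ hold along the shear with $2C_0$ in place of $C_0$. So, by (6), every $\rho_{e'}$ with $e'\in\mathcal F$ moves by at most $C_1|\theta|$, for a constant $C_1$.

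Call $e'$ *small* if $|\rho_{e'}|\le(2C_1K+2K+2)\eta$. Let $A$ be the event that the following all hold:

- $G$ holds, and $G_{e'}$ holds for every small $e'$;
- the small statements have disjoint pairs;
- no small $e'$ has $\rho_{e'}/\eta$ within $p^{-1/4}$ of an integer.

Then $\Pi(A)\to1$. For the first two conditions, apply (5) and (11) to the enlarged window. For the third, use a union bound and the fact that each $\rho_{e'}$ has density at most $C\sqrt p$.

Let $\Omega\in A$, let $e$ be small, and apply its shear. By (8) with $w=-x_j$, the value $\rho_e$ moves by $\theta+O(\eta p^{-1/3})$. Every other small statement moves by $O(\eta p^{-1/3})$, and no statement that is not small can enter $I_0$.

So, for $k\ne0$, the shear with $\theta=2k\eta$ maps
$$A\cap\{\rho_e\in I_0,\ Q=\ell+1\}\quad\text{into}\quad\{\rho_e\in I_k,\ Q=\ell\},$$
and the shear with $\theta=-2k\eta$ maps $A\cap\{\rho_e\in I_k,\,Q=\ell\}$ into $\{\rho_e\in I_0,\,Q=\ell+1\}$. Sum the two resulting inequalities over $e$, and remove $A$ by (12) for the window $(2K+1)\eta$. This gives
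$$(\ell+1)\,\Pi(Q=\ell+1)=E[Q_k;\,Q=\ell]+o(1).$$

The average of $Q_k$ over $k\ne0$ is $\{Q((2K+1)\eta)-Q(\eta)\}/(2K)$. By (12), its $L^1$ distance from $\lambda$ is at most $CK^{-1/2}+o(1)$. As $K$ is arbitrary,
$$(\ell+1)\,\Pi(Q=\ell+1)-\lambda\,\Pi(Q=\ell)\to0\qquad\text{for every }\ell\ge0.$$
The sequence $Q$ is tight, and the only law satisfying the limiting recursion is the Poisson law with mean $\lambda$. □

The proofs for Section 3.2 treat two families together. The first is $\mathcal F=\mathcal E_s$, of size $N=N_c$. The second, of size $N=N_u$, consists of the statements obtained from one complete DAG by deleting an edge into its node $j$ with $s+1$ parents.

In the second family all statements share the same $T$. Applying (W) to $\Omega_{V\setminus T|T}$ with $J=\{j\}$ shows that their partial correlations have the form $-g_i/\sqrt{g_i^2+\xi_i}$. Here the $g_i$ are independent standard normals. The $\xi_i$ are the diagonal entries of an independent Wishart matrix with identity scale, so they too are independent. The count $Q(\eta)$ is therefore binomial.

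Consequently (12) holds for both families. Moreover, for every sequence with $\eta\sqrt p\to0$,
$$\Lambda\sim N\eta\sqrt{2\nu/\pi},\qquad\Pi(Q(\eta)\ge1)\sim1-e^{-\Lambda}. \tag{13}$$
For the first family this follows from Theorem 3.4 along subsequences, using monotonicity in $\eta$ when $\Lambda\to\infty$.

Given $e\in\mathcal E_s$, parametrize $\Omega$ by three blocks. These are the law of $y_S$, the conditional law $N_2(By_S,W^{-1})$ of $(y_i,y_j)$, and the conditional law of $y_T$ given the rest. Let $\Omega^0$ be obtained by setting $W_{ij}=0$ and keeping everything else. Write $\Pi_e^\eta=\Pi(\,\cdot\mid|\rho_e|\le\eta)$.

**Lemma A.1.** *Assume (2) and $\eta\sqrt p\to0$. The law of $\Omega^0$ under $\Pi^\eta_e$ is within $o(1)$ of $\Pi_e$ in total variation. Under $P_{\Omega^0}$, the variable $\log(f_{\Omega^0}/f_\Omega)$ has mean $-\frac n2\log(1-\rho_e^2)$ and variance $n\rho_e^2$.*

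*Proof.* Under both $\Pi^\eta_e$ and $\Pi_e$ the three blocks are independent, and the first and third have the same laws. Under both, the $s$ columns of $B$ are independent $N_2(0,W^{-1})$ given $W$.

Under $\Pi_e$, the matrix $W$ is diagonal with independent $\chi^2_{\nu-1}$ entries. Under $\Pi_e^\eta$, its diagonal entries are independent $\chi^2_\nu$. These laws of the diagonal are at distance $o(1)$. Replacing $W$ by its diagonal changes the conditional law of $B$ by a divergence of $-\frac s2\log(1-\rho_e^2)=o(1)$. Pinsker's inequality gives the first claim.

For the second claim, the log likelihood ratio is $-\frac n2\log(1-\rho_e^2)-\rho_e\sum_{k=1}^n\varepsilon_{ki}\varepsilon_{kj}$, where the standardized residuals $\varepsilon$ are independent standard normals under $P_{\Omega^0}$. □

We also record what a gain implies. Since $m^*_{\mathcal D_0}$ integrates to one, Markov's inequality gives $M_e(m^*_{\mathcal D_0}>e^{\sqrt t}m_e)\le e^{-\sqrt t}$. A system that achieves gain $t\to\infty$ therefore satisfies $\mathbb P(m^*_{\mathcal D}>e^{-t+\sqrt t}m)\to0$.

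If the system is compatible, $m^*_{\mathcal D}=m^*$ does not depend on $\mathcal D$, and the deleted statement is uniform on $\mathcal E_s$. In the unrestricted case, fix a $\mathcal D$ whose conditional failure probability is at most the average, and use the second family. In either case we obtain the prior $\Pi^*$ of one complete DAG, with marginal law $M^*$ and density $m^*$, such that
$$\frac1N\sum_{e\in\mathcal F}M_e\big(m^*>e^{-t+\sqrt t}\,m\big)\to0. \tag{14}$$

*Proof of Proposition 3.3.* We prove the result for either family, assuming $n=o(pN^2)$. Fix $K>0$ and choose $\eta$ so that $\Lambda=K$. Then $\eta\sqrt p\to0$ and $n\eta^2\to0$. By Lemma A.1 and Pinsker's inequality, the marginal law of $Y$ under $\Pi_e^\eta$ is within $o(1)$ of $M_e$.

The mixture $N^{-1}\sum_e\Pi_e^\eta$ has density $Q/K$ with respect to $\Pi$. By (12), it is within $K^{-1/2}+o(1)$ of $\Pi$, and the same bound holds for the marginal laws. Letting $K\to\infty$ proves the first claim. The second follows from (14). □

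*Proof of Theorem 3.1.* Write $\mu=\mu(N)$.

*Lower bound.* Replacing $t$ by $t-\sqrt t$ changes $t\Psi(\mu)$ by a factor $1+o(1)$. We may thus assume (14) with $e^{-t}$ in place of $e^{-t+\sqrt t}$. Let $h$ be the density, with respect to $\Pi$, of the absolutely continuous part of $\Pi^*$. Since $E_\Pi h\le1$,
$$\mathrm{KL}(\Pi\|\Pi^*)\ge E_\Pi(h-1-\log h)\ge E_\Pi\big(\log(1/h)-1\big)_+. \tag{15}$$

Fix a small $\epsilon>0$. For $x\in(0,1]$, put $\eta=x\sqrt{2t/n}$, so that $\eta\sqrt p\to0$ and $\Lambda\sim\mu x$. Define a set of parameters and a set of samples by
$$A_x=\{h>e^{-(1-x^2-3\epsilon)t}\},\qquad F_e=\{m^*\le e^{-(1-\epsilon)t}\sqrt{\nu/n}\;m_e\}.$$
By (14) and Lemma 2.1, the average of $M_e(F_e^c)$ over $e$ tends to zero.

If $|\rho_e|\le\eta$, Lemma A.1 and Chebyshev's inequality show that $\log(f_{\Omega^0}/f_\Omega)\le(x^2+\epsilon)t$ with $P_{\Omega^0}$-probability $1-o(1)$, uniformly. Hence
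$$P_\Omega(F_e)\ge e^{-(x^2+\epsilon)t}\{P_{\Omega^0}(F_e)-o(1)\}.$$
Integrate this against $h\,d\Pi$ over $A_x\cap\{|\rho_e|\le\eta\}$, and use the first part of Lemma A.1:
$$e^{-(1-\epsilon)t}\sqrt{\nu/n}\ \ge\ M^*(F_e)\ \ge\ e^{-(1-2\epsilon)t}\,\frac\Lambda N\,\big\{\Pi_e^\eta(A_x)-M_e(F_e^c)-o(1)\big\}.$$
Averaging over $e$ gives $E[Q;A_x]\le o(\Lambda)+e^{-\epsilon t}N\sqrt{\nu/n}$. It follows that
$$\Pi(A_x^c)\ge\Pi(Q\ge1)-o(\Lambda)-e^{-\epsilon t}N\sqrt{\nu/n}. \tag{16}$$
By passing to subsequences, it suffices to consider three cases.

(a) *$\mu$ has a finite limit, possibly zero.* Since $N\sqrt{\nu/n}=o(\mu)$, (13) and (16) give $\Pi(A_x^c)\ge(1-o(1))(1-e^{-\mu x})$ for each fixed $x$. Write the right side of (15) as an integral of tail probabilities. Once $\epsilon t\ge1$, this gives
$$\mathrm{KL}(\Pi\|\Pi^*)\ge t\int_0^{\sqrt{1-4\epsilon}}2x\,\Pi(A_x^c)\,dx.$$
Divide by $t\mu$, apply Fatou's lemma, and let $\epsilon\to0$. The result is the bound $(1-o(1))\,t\Psi(\mu)$.

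(b) *$\mu\to\infty$ and $N\sqrt{\nu/n}$ is bounded.* Take $x=K/\mu$ with $K$ fixed. Then (16) gives $\Pi(A_x^c)\ge1-e^{-K}-o(1)$. By (15), the divergence is at least $(1-4\epsilon)(1-e^{-K}-o(1))\,t$. Let $K\to\infty$ and $\epsilon\to0$.

(c) *$N\sqrt{\nu/n}\to\infty$.* The proof of Proposition 3.3 gives $M(m^*\le e^{-t}m)\to1$. Data processing, and (15) applied to $m^*/m$, give
$$\mathrm{KL}(\Pi\|\Pi^*)\ge\mathrm{KL}(M\|M^*)\ge(1-o(1))(t-1).$$

As $\Psi\le1$, this proves the lower bound in all cases.

*Construction.* Fix $\epsilon\in(0,1)$, put $t'=t/(1-\epsilon)^4$, and let
$$\phi(\Omega)=\Big(t'-\frac n2\min_{e\in\mathcal F}\rho_e^2\Big)_+,\qquad\Pi^*=e^{-\phi}\,\Pi+(1-E_\Pi e^{-\phi})\,\Pi'.$$
Here $\Pi'$ is the law of $\gamma\Omega$ under $\Pi$. Its marginal density $m'$ tends to zero uniformly as $\gamma\to0$. Choose $\gamma$ so small that $M_e(m'>e^{-2t}m)\le1/p$ for every $e$.

For i), give $\Pi^*$ to every complete DAG. For ii), give each complete DAG the prior built from its own family. Incomplete DAGs keep their reference priors, so the system in i) is compatible.

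Since (13) holds along every sequence, it holds uniformly in $x$ in the integral below. By concavity of $\Psi$, the cost is at most
$$E_\Pi\phi=t'\int_0^12x\,\Pi\big(Q(x\sqrt{2t'/n})\ge1\big)\,dx\sim t'\,\Psi\big(\mu\sqrt{t'/t}\big)\le(1-\epsilon)^{-6}\,t\,\Psi(\mu).$$

To verify the gain, note that $m^*/m\le E_\Pi[e^{-\phi}\mid Y]+m'/m$. Under the prior $\Pi$, the posterior law of $W$ is $W_2(n+\nu,\tilde U_{\{i,j\}|S})$. Bartlett's decomposition therefore represents the posterior of $\rho_e$ as
$$\frac{\rho_e}{\sqrt{1-\rho_e^2}}=\frac{1}{\chi_{n+\nu-1}}\Big(\frac{\hat\rho_e}{\sqrt{1-\hat\rho_e^2}}\,\chi_{n+\nu}+z\Big),$$
with independent chi variables and an independent standard normal $z$. Outside an event of posterior probability $2e^{-cn}$, where $c$ depends on $\epsilon$,
$$\sqrt n\,|\rho_e|\le\frac{|z|+b}{1-\epsilon},\qquad b=\frac{2\sqrt n\,|\hat\rho_e|}{\sqrt{1-\hat\rho_e^2}}.$$
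Since $\phi\ge(1-\epsilon)^3(t'-n\rho_e^2/2)$, we obtain
$$E_\Pi[e^{-\phi}\mid Y]\le2e^{-cn}+e^{-t/(1-\epsilon)}\,E_z\exp\{(1-\epsilon)(|z|+b)^2/2\}.$$
Under $M_e$ we have $b=O_P(1)$, by Lemma 2.1. Also $t=o(n)$. The right side is thus $o_P(e^{-t})$, uniformly in $e$ by symmetry, and the system achieves gain $t$. Letting $\epsilon\to0$ sufficiently slowly completes the proof. □

*Proof of Corollary 3.2.* If $n/(pN^2)\to\infty$, let $t\to\infty$ so slowly that $t\,\mu(N)\to0$. Then $pt/n\to0$, and the optimal cost tends to zero.

Otherwise $n/(pN^2)$ is bounded along a subsequence. Any diverging gain can be reduced to a diverging $t$ with $pt/n\to0$. Along the subsequence $\mu(N)\to\infty$, so the cost is at least $(1-o(1))\,t\to\infty$. Finally, $N_u\asymp p$, and $N_c\asymp p^{3/2}2^p$ for $s=\lfloor p/2\rfloor$. □

*Proof of Corollary 3.5.* Take $\eta=x/c_p$ with $x>0$ fixed. The statements with $\big||S|-p/2\big|\le p^{2/3}$ form a fraction $1-o(1)$ of all $\binom p22^{p-2}$ statements, and they have $\nu_e\sim a-p/2$. By (1), their expected count tends to $x$. By Theorem 3.4, with $\kappa$ increased if necessary, that count is zero with probability tending to $e^{-x}$. Each remaining statement has $\Pi(|\rho_e|\le\eta)\le C\eta\sqrt p$, so their expected count tends to zero. □

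*Proof of Corollary 3.6.* Under $M$, the density of $Y$ is proportional to $|\tilde U|^{-(a+n)/2}$. Put $n'=n-p-1$ and $K=n'\tilde U^{-1}$. A change of variables shows that $K$ has density proportional to
$$|K|^{(a-p-1)/2}\,|I-K/n'|^{n'/2},\qquad0\prec K\prec n'I.$$
Relative to $\Pi$, this density is proportional to $e^{\mathrm{tr}K/2}|I-K/n'|^{n'/2}$ on the same set. This function is at most 1. It is at least $e^{-\mathrm{tr}(K^2)/(2n')}$ when $\|K\|\le n'/2$. Under $\Pi$ we have $\|K\|=O_P(p)$ and $\mathrm{tr}(K^2)=O_P(p^3)=o_P(n)$. The law of $K$ is therefore within $o(1)$ of $\Pi$ in total variation.

Now $\hat\rho_e$ is the partial correlation associated with the precision matrix $K$. Writing $\hat\rho=\min_e|\hat\rho_e|$, Corollary 3.5 shows that $c_p\hat\rho$ is asymptotically standard exponential.

For every $S$ we have $n'/K_{ii}\le\tilde U_{i|S}\le n'(K^{-1})_{ii}$. Under $\Pi$, $K_{ii}\sim\chi^2_a$ and $1/(K^{-1})_{ii}\sim\chi^2_{a-p+1}$. With probability tending to one, all the $\tilde U_{i|S}$ thus lie between $n/(Cp)$ and $np^3$. The Gamma ratio in (3) lies between $c\sqrt{n/p}$ and $C\sqrt n$. Hence $L=\min_e\log(m/m_e)$ satisfies
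$$\tfrac12(n\hat\rho^2-\log n)-4\log p\ \le\ L\ \le\ \tfrac12\{(1+o_P(1))\,n\hat\rho^2-\log n\}+\log p+C.$$

If $y<\infty$, then $\log p=o(\log n)$. So for every fixed $b$,
$$\lim M(L>b)=\lim M(n\hat\rho^2>\log n)=e^{-y}.$$
If $y=\infty$, then $n\hat\rho^2=o_P(\log n)$ and eventually $\log p\le\frac13\log n$, so $L\to-\infty$ in probability.

Every incomplete DAG arises from a complete one by deleting edges one at a time, and each deletion multiplies the marginal likelihood by some $m_e/m$. The maximal posterior ratio is therefore at least $e^{-L}$, with equality when $L\ge0$. This proves the stated limit. Finally, $c_p^2\asymp p^54^p$, so $y=0$ exactly when $n/(p^64^p)\to\infty$. □
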